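# Sharp Causal Bounds from Data Augmentation under Misspecified Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial identification (PI) bounds a causal function that the data do not determine, and known symmetries of that function can tighten the bounds. Akbar et al. (2026) proved that a black-box PI solver run on augmented data stays valid under an $\varepsilon$-approximate symmetry once its intervals are padded by $\varepsilon$. Their theorem needs realizability and support conditions, covers two PI models, and can leave intervals arbitrarily wider than necessary. We show that the same solver, given suitably pre-processed data, attains the *sharp* bounds. Each call is valid without those conditions and with an arbitrarily small pad. For convex hypothesis classes, $n$ calls reach the sharp bound up to an $O(n^{-1/3})$ relaxation of the budgets, regardless of dimension. We also answer their question about other PI models. Padding by $\varepsilon$ is valid for marginal sensitivity, Rosenbaum, $f$-divergence and Wasserstein models. It fails for Balke–Pearl bounds, which can miss the truth by $1/3$ under an exponentially small misspecification. Erasing a $2\varepsilon/(1+2\varepsilon)$ fraction of the treatments repairs this failure.

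## 1 Introduction

Under hidden confounding, observational data are compatible with many causal functions. Partial identification (PI) reports the range of those that satisfy the analyst's assumptions (Manski, 1990; Balke & Pearl, 1997). This range should be *valid*, meaning that it contains the truth. Ideally it is also *sharp*, meaning that it contains nothing the assumptions rule out.

Akbar et al. (2026) proposed invariance of the causal function as one such assumption and gave two ways to use it. Adding an invariance constraint to the solver is sharp, but requires changing the solver. Running an unchanged solver after data augmentation (DA) is easier, and their main guarantee says that it is valid after padding by the invariance error $\varepsilon$.

That guarantee leaves three gaps. It assumes that the hypothesis class contains several post-DA conditional expectations. It does not say how close DA comes to the sharp bounds. And it concerns only two PI models, which the authors name as their main limitation.

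**Contributions.** We address all three gaps. For the two original models, we transform a fraction of the rows and feed the solver's invariance violations back into the labels. This is valid without realizability and converges to the sharp bounds (Thm. 1). A variant with a synthetic instrument reproduces the mean-square invariance constraint in one call (Thm. 2). We then prove that ordinary DA with $\varepsilon$-padding is valid for two broad families of bounded-confounding models (Thm. 3). For graphical models we show that it fails and give a repair (Thm. 4).

## 2 Preliminaries

### 2.1 Partial identification with a black-box solver

We observe a treatment $X$, an outcome $Y$ and pre-treatment variables $Z$, with

$$Y=h_\star(X)+U+\xi,\qquad \mathbb E U=\mathbb E\xi=0,\qquad \xi\perp(U,X,Z).\tag{1}$$

The hidden $U$ may depend on $X$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L_2$ norm and inner product of random variables. For $h$ in a hypothesis class $\mathcal H$, let $V_h:=Y-h(X)$. Given a law $p$ and budgets $s,\ell$, the solver returns

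$$\mathsf{PI}(p;s,\ell):=\big\{h\in\mathcal H:\ \mathbb E V_h=0,\ \ \|V_h\|\le s,\ \ \|\mathbb E[V_h\mid Z]\|\le \ell\big\},\tag{2}$$

with all expectations under $p$. Setting $\ell=\infty$ drops the instrumental variable (IV).

This is the population form of program (P2) of Akbar et al. Put $\sigma^2:=\inf_h\|V_h\|^2$, $s^2=(1+\gamma)\sigma^2$ and $\ell^2=\gamma_z\sigma^2$. Under the conditions of their Lem. 2 and Cor. 2, (2) is the identified set of the partial-$r^2$ model (Cinelli & Hazlett, 2020; Chernozhukov et al., 2022) with a leaky IV. A solver that takes $(\gamma,\gamma_z)$ can be run at prescribed $(s,\ell)$ by this conversion, provided its input has positive minimal risk.

We may choose the input law and the budgets, and read off a function that maximizes $h(x)$ at a query $x$. We may not add constraints or inspect $\mathcal H$. For a set of functions $\mathcal S$, write $\mathcal S(x):=\{h(x):h\in\mathcal S\}$ and $\mathcal S(x)\pm c:=\mathcal S(x)+[-c,c]$.

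### 2.2 Approximate symmetry and the sharp set

Let $T$ be a random transformation from a family $\mathcal T$, drawn independently of everything else. Put $\tilde X:=TX$, and define the *defect* of $h$ as $\Delta_h:=h(X)-h(\tilde X)$. We express approximate symmetry as $\Delta_{h_\star}\in\mathcal K$. The two main choices are

$$\mathcal K_\infty:=\{k\in L_2(X,T):|k|\le\varepsilon\text{ a.s.}\},\qquad \mathcal K_2:=\{k\in L_2(X,T):\|k\|\le\varepsilon\}.$$

The first is the almost-sure form of the $(\varepsilon,\mathcal T)$-invariance of Akbar et al., which requires $\sup_{x,\tau}|h_\star(x)-h_\star(\tau x)|\le\varepsilon$. The second is their shape constraint.

For $\kappa\ge0$, define

$$\mathcal H_\sharp^\kappa:=\{h\in\mathsf{PI}(p;s+\kappa,\ell+\kappa):\operatorname{dist}(\Delta_h,\mathcal K)\le\kappa\},\qquad u_\sharp(\kappa):=\sup\mathcal H_\sharp^\kappa(x),$$

where the distance is in $L_2$. The *sharp set* $\mathcal H_\sharp:=\mathcal H_\sharp^0$ consists of the functions that satisfy both (2) and the symmetry. An interval that is valid under these restrictions alone must contain $\mathcal H_\sharp(x)$.

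**Assumption 1.** We have $Y\in L_2$ and $s>0$. The class $\mathcal H\subseteq L_2(X)\cap L_2(\tilde X)$ is closed under adding constants. The set $\mathcal K$ is closed and convex, with $0\in\mathcal K\subseteq\mathcal K_2$. Finally, $h_\star\in\mathcal H_\sharp$.

### 2.3 The known padding guarantee

Theorem 3 of Akbar et al. assumes a valid baseline model and an $(\varepsilon,\mathcal T)$-invariant $h_\star$. It also assumes $p_X\ll p_{\tilde X}$ and *realizability*: $\mathcal H$ contains $h_\star$, $\mathbb E[Y\mid X]$, $\mathbb E[Y\mid\tilde X]$ and $\mathbb E[h_\star(X)\mid\tilde X]$. It concludes that the post-DA interval at the same $\gamma$, padded by $\varepsilon$, covers $h_\star(x)$ for $p_X$-a.e. $x$. With an instrument, the IV budget must have slack $\varepsilon$ or be enlarged to provide it.

In §5 we show that this statement is false without realizability, and that it can be far from sharp even with it.

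## 3 A Change of Measure with Label Feedback

**Partial augmentation.** Fix $\delta\in(0,1]$ and put $\beta:=\delta(1-\delta)$. Draw an independent mask $B\sim\mathrm{Bern}(\delta)$. Given a *tilt* $a\in L_2(X,T)$, define

$$X^\delta:=\begin{cases}\tilde X,&B=1,\\ X,&B=0,\end{cases}\qquad\quad Y^a:=Y+(B-\delta)\,a(X,T).$$

On a dataset, each row becomes two weighted rows whose labels move in opposite directions. The case $\delta=1$ is ordinary DA.

**Lemma 1** (risk decomposition). *Let $W_h:=V_h+\delta\Delta_h$. For every $h\in\mathcal H$,*

$$\mathbb E[Y^a-h(X^\delta)\mid X,Y,Z,T]=W_h,\qquad \|Y^a-h(X^\delta)\|^2=\|W_h\|^2+\beta\|\Delta_h+a\|^2 .$$

The tilt is therefore invisible to the mean and IV constraints. In the risk, it acts as a Lagrange multiplier on the defect. We set

$$s_\delta^2:=(s+\delta\varepsilon)^2+\beta\varepsilon^2,\qquad F(a):=\|a\|^2+2\sup_{k\in\mathcal K}\langle a,k\rangle,$$

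and call the solver as

$$\tilde{\mathcal H}_a:=\mathsf{PI}\Big(p_{X^\delta Y^aZ};\ \sqrt{s_\delta^2+\beta F(a)},\ \ \ell+\delta\varepsilon\Big).$$

The supremum in $F$ is $\varepsilon\,\mathbb E|a|$ for $\mathcal K_\infty$ and $\varepsilon\|a\|$ for $\mathcal K_2$.

### 3.1 Sharp partial identification with data augmentation

**Feedback.** Let $\Pi$ be the $L_2$ projection onto $\mathcal K$. Start from $a_1:=0$ and, for $t=1,\dots,n$, set

$$h_t\in\operatorname*{arg\,max}_{h\in\tilde{\mathcal H}_{a_t}}h(x),\qquad a_{t+1}:=a_t+\Delta_{h_t}-\Pi(a_t+\Delta_{h_t}).\tag{3}$$

Report the upper bound $u_n:=\min_{t\le n}h_t(x)+\delta\varepsilon$. Lower bounds are symmetric. For $\mathcal K_\infty$, the update adds the latest defect to the tilt and soft-thresholds it at $\varepsilon$, row by row.

**Theorem 1** (valid and sharp bounds with DA). *Let Asm. 1 hold.*

**(A)** *Validity: for every $\delta\in(0,1]$, every tilt $a$ and every query $x$,*
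$$h_\star(x)\in\mathcal H_\sharp(x)\subseteq\tilde{\mathcal H}_a(x)\pm\delta\varepsilon .$$

**(B)** *Sharpness: if $\mathcal H$ is convex, $\delta\le\frac12$ and the maxima in (3) are attained, then*
$$u_\sharp(0)\ \le\ u_n\ \le\ u_\sharp(\kappa_n)+\kappa_n,\qquad \kappa_n:=\delta\varepsilon\Big(2+\frac{\varepsilon}{2s}\Big)+(s+\varepsilon)\sqrt{\frac{2}{\delta n}} .$$

**(C)** *Convergence: let $\mathcal H$ be convex and $\delta\le\frac12$, and write $Jh:=(h(X),h(\tilde X))\in L_2\times L_2$. Suppose that $J\mathcal H$ is closed and that $|f(x)|\le C\|Jf\|$ on $\operatorname{span}\mathcal H$ for some $C$. Then the maxima in (3) are attained, and $u_n\to u_\sharp(0)$ along any sequence of runs with $\kappa_n\to0$.*

**Validity.** Part (A) needs neither realizability nor absolute continuity. It holds at every query, and mean-square invariance suffices. The pad and the IV enlargement both fall from $\varepsilon$ to $\delta\varepsilon$, with $\delta$ of our choosing.

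Part (A) also extends Theorem 1 of Akbar et al. Take $\delta=1$, $\varepsilon=0$, $\ell=\infty$ and $s^2=(1+\gamma)\tilde\sigma^2$, where $\tilde\sigma^2$ is the minimal post-DA risk. Ordinary DA then covers an invariant $h_\star$ whenever $\|V_{h_\star}\|^2\le(1+\gamma)\tilde\sigma^2$. Their hypotheses imply this inequality.

**Sharpness.** Choosing $\delta=\frac12n^{-1/3}$ gives $\kappa_n=O(n^{-1/3})$, with a constant depending only on $s$ and $\varepsilon$. For exact symmetry, $\delta=\frac12$ gives $\kappa_n=2s/\sqrt n$. These rates do not depend on the dimension of $\mathcal H$, the law of $X$ or the strength of the augmentation.

The conditions in (C) hold under the finite-dimensional Asm. 1c of Akbar et al., since $\|f(X)\|$ is then a norm on $\mathcal H$. In that setting, black-box DA loses nothing in the limit against an explicit invariance constraint.

### 3.2 One call with masks as IV

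When the solver's IV constraint is unused, it can carry the symmetry directly. Let $\ell=\infty$ and $\mathcal K=\mathcal K_2$. Suppose $(X,T)$ takes finitely many values $\omega_1,\dots,\omega_N$ with probabilities $\pi_j>0$, as it does for an empirical law with finitely many transformations.

Put $q:=1/\sum_j\pi_j^{-1}$. Independently draw a fair sign $S$ and an index $I$ with $\Pr(I=j)=q/\pi_j$. For $0<\delta\le\frac12$, draw the mask as

$$B\sim\mathrm{Bern}\big(\delta+\delta S\,\mathbf 1[(X,T)=\omega_I]\big).$$

Leave the labels unchanged, use $\tilde Z:=(I,S)$ as the instrument, and call

$$\tilde{\mathcal H}_{\rm mask}:=\mathsf{PI}\big(p_{X^\delta Y\tilde Z};\ s_\delta,\ \sqrt q\,\delta\varepsilon\big).$$

**Theorem 2** (shape constraint in one call). *In this setting, let Asm. 1 hold and put $\kappa:=\delta\varepsilon(2+\varepsilon/(2s))$. Then, for every $x$,*

$$\mathcal H_\sharp(x)\ \subseteq\ \tilde{\mathcal H}_{\rm mask}(x)\pm\delta\varepsilon\ \subseteq\ \mathcal H_\sharp^\kappa(x)\pm\kappa .$$

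*If $\varepsilon=0$, then $\tilde{\mathcal H}_{\rm mask}=\mathcal H_\sharp$.*

Here $\mathcal H$ need not be convex, and the solver need only report intervals. Akbar et al. use $T$ itself as the instrument. Their Prop. 3 compares that choice with the shape constraint at $\varepsilon=0$, assuming realizability, a compact group with Haar measure, and completeness. Theorem 2 gives equality without any of these.

## 4 Padding under Other PI Models

We return to ordinary DA with one call and unchanged budgets. Since the models below allow non-additive outcomes, we generalize (1). Let $Y$ be drawn from a kernel $M(\cdot\mid X,U,Z)$ with mean $m(X,U,Z)$. The interventional law is $Q_x:=\mathbb E\,M(\cdot\mid x,U,Z)$, and its mean is $h_\star(x)=\mathbb E\,m(x,U,Z)$.

**Assumption 2.** All spaces are standard Borel and $\mathbb E|Y|<\infty$. The function $x\mapsto\int|y|\,Q_x(dy)$ is finite and $p_X$-integrable. For all $x,\tau,u,z$,

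$$|m(x,u,z)-m(\tau x,u,z)|\le\varepsilon .$$

Under (1), the last condition is exactly $(\varepsilon,\mathcal T)$-invariance. In this section, the identified set consists of the causal functions of all candidates in the model that are compatible with the input law.

### 4.1 Bounded confounding

**Selection models.** These restrict the law of $(U,Z,X)$ to a class $\mathcal C$, and possibly the range of $Y$, but otherwise leave $M$ free. We call the model *stable* if $\mathcal C$ is closed under passing $X$ through a Markov kernel. The following models, written in latent-confounder form, are stable (§A.3):

- No restriction on selection (Manski, 1990).
- The marginal sensitivity model $p_{U|x,z}\le\Gamma p_{U|x',z}$ (Tan, 2006).
- Its continuous version $\Gamma^{-1}p_{U|z}\le p_{U|x,z}\le\Gamma p_{U|z}$ (Jesson et al., 2022).
- The $f$-sensitivity model $D_f(p_{U|x,z}\,\|\,p_{U|x',z})\le\gamma$ (Jin et al., 2022).
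- The model $p_{X|u,z}\otimes p_{X|u',z}\le\Gamma\,p_{X|u',z}\otimes p_{X|u,z}$ of Rosenbaum (2002).

**Discrepancy models.** These admit every family of interventional laws with

$$\|D(Q_X,p_{Y|X})\|_{L_r}\le\gamma,\qquad r\in[1,\infty].$$

Here $D\ge0$ is measurable and satisfies Jensen's inequality jointly in its two arguments. Examples include total variation, $f$-divergences, integral probability metrics, and optimal transport costs such as the $j$-th power of the $j$-Wasserstein distance.

**Theorem 3** (robust bounds under bounded confounding). *Let Asm. 2 hold, and let the truth belong to a stable selection model or a discrepancy model. Then the identified set of that model at $p_{\tilde XYZ}$ contains a function $h_\dagger$ with $\sup_x|h_\dagger(x)-h_\star(x)|\le\varepsilon$. In particular, $\varepsilon$-padding is valid.*

### 4.2 Graphical constraints

Consider a DAG in which $Y$ has parents $\{X,U\}$ and no children, $Y$ is the only child of $X$, and the latent $U$ is a parent of $X$. Its *graphical model* allows all mechanisms on this DAG, with an unrestricted state space for $U$. We write $m(x,u)$ for the outcome mean. The Balke–Pearl model is the case $Z\to X\to Y$ with $Z\perp U$.

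An exact symmetry preserves these models under DA. An approximate one lets a little information about $Z$ reach $Y$ without passing through $\tilde X$, and the solver can amplify this leak.

For $Y\in[0,1]$ and $\varepsilon>0$, we counter the leak by *erasure*. Independently for each row, output $(\tilde X,\mathrm{Bern}(Y),Z)$ with probability $1/(1+2\varepsilon)$. Otherwise output $(\bot,0,Z)$, where $\bot$ is a new treatment level. Let $\mathcal H_{\rm er}$ be the identified set of the resulting law, with binary outcomes.

**Theorem 4** (failure and repair under graphical constraints).

**(A)** *For every integer $d\ge2$, there is a Balke–Pearl instance with binary $Y$, $2d+4$ treatment levels and $6d+4$ instrument levels that satisfies Asm. 2 with $\varepsilon=2^{1-d}$. Both $X$ and $\tilde X$ have full support. At some query $x_\star$ we have $h_\star(x_\star)=\frac13$, yet the post-DA identified interval is a non-empty subset of $[\frac23,1]$.*

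**(B)** *In every graphical model as above with $Y\in[0,1]$, Asm. 2 with $\varepsilon>0$ implies, for every original treatment level $x$,*

$$h_\star(x)\in(1+2\varepsilon)\,\mathcal H_{\rm er}(x)-\varepsilon\ \subseteq\ \mathcal H_{\rm er}(x)\pm\varepsilon .$$

*For $\varepsilon\le\frac12$, any smaller erasure rate gives an empty identified set in some Balke–Pearl instance.*

By (A), no pad that depends only on $\varepsilon$ and vanishes with it makes ordinary DA valid for Balke–Pearl bounds. The solver does not even report infeasibility. By (B), erasure restores the pad $\varepsilon$ for any number of levels.

## 5 Examples

Two closed-form examples show that the improvements in Thm. 1 are strict.

**Without realizability.** Let $X,\xi$ be independent standard normals, let $Y=X+\xi$, and let $\mathcal H$ be the affine functions. Put $\tilde X=X+T$ for a fair sign $T$, so that $\varepsilon=1$. Take $\gamma=\frac1{12}$.

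The baseline is valid and $p_X\ll p_{\tilde X}$. After DA, the least-squares slope is $\frac12$ and $\tilde\sigma^2=\frac32$, so the solver returns $\{\vartheta x:|\vartheta-\frac12|\le\frac14\}$. This misses $h_\star(x)=x$ by $|x|/4$. Hence no constant pad makes the protocol of §2.3 valid, whereas Thm. 1 applies.

**Without sharpness.** Let $X$ be a fair sign and $Y$ an independent standard normal, with $h_\star=0$. Let $\mathcal H$ contain all functions on $\{\pm1\}$, and let $T$ flip the sign with any positive probability. All the hypotheses of §2.3 hold.

The pair $(\tilde X,Y)$ has the law of $(X,Y)$ and is independent of $T$. Padding and intersecting with the baseline therefore returns $[-\sqrt\gamma,\sqrt\gamma]$ at $x=1$, even with $T$ as an instrument. Under $\mathcal K_\infty$, the sharp interval has half-width $\min(\sqrt\gamma,\varepsilon/2)$, and Thm. 1(C) converges to it. The ratio of widths is unbounded as $\varepsilon\to0$.

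For $T\equiv-1$, $\varepsilon=0$ and $\delta=\frac12$, the iterates are explicit. Write $h_t(x)=\vartheta_tx$ and $a_t=2\alpha_tX$. The solver's constraint is $(\vartheta_t+\alpha_t)^2\le\gamma+\alpha_t^2$, and the update is $\alpha_{t+1}=\alpha_t+\vartheta_t$. Thus

$$u_n=\sqrt\gamma\,\big(\sqrt n-\sqrt{n-1}\big),$$

so the $n^{-1/2}$ rate for exact symmetry is tight for this protocol.

## 6 Discussion

**Limitations.** Theorem 1(B) uses several calls, adjustable budgets and the solver's extremal function. Its rate bounds the relaxation $\kappa_n$, so the endpoint error also depends on the continuity of $u_\sharp$. We do not claim that $n^{-1/3}$ is optimal. The instrument in Thm. 2 is weak and should be implemented with $2N$ weighted copies of the data rather than by sampling. Section 4 proves validity but not sharpness, and it leaves the outcome mechanism free of parametric restrictions. We do not treat sampling error or report experiments.

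**Related work.** The closest work is Akbar et al. (2026), which builds on the reading of DA as an intervention in Akbar et al. (2025). The framework and the padding idea are theirs. Our proof for discrepancy models extends their smoothed target $\mathbb E[h_\star(X)\mid\tilde X]$ from means to laws.

The feedback rule is a form of constraint aggregation (Ermoliev et al., 1997), and its potential argument follows Blackwell (1956). Detassis et al. (2021) and K. C. & Lee (2022) constrain black-box learners by adjusting their labels. What is specific here is that every call gives a valid causal bound, and that the mask variance in Lem. 1 removes the need for a boundedness assumption.

Frauen et al. (2024) show that several sensitivity models are preserved under transformations of $U$; we transform $X$. Gabriel et al. (2024) study IV bounds when a coarsened exposure may violate exclusion, and Diegert et al. (2026) relax exclusion inside the identification program. Mirzanejad (2026) shows that mean-preserving rounding of outcomes preserves IV validity. Our erasure step adapts the data-rejection idea behind the detection loophole in Bell tests (Pearle, 1970).

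**Conclusion.** For the partial-$r^2$ and leaky-IV models, pre-processing alone can recover the sharp symmetry-informed bounds. Under misspecification, padding carries over to the usual bounded-confounding models, while graphical models need a further step such as erasure.

## A Proofs

### A.1 Proofs of Lem. 1 and Thm. 1: valid and sharp bounds with DA

We (i) compute the solver's constraints, (ii) check them on the sharp set, (iii) telescope them along the iterates, and (iv) pass to the limit.

**Proof of Lem. 1.** Since $h(X^\delta)=h(X)-B\Delta_h$,

$$Y^a-h(X^\delta)=W_h+(B-\delta)(\Delta_h+a).$$

Given $(X,Y,Z,T)$, the factor $B-\delta$ has mean $0$ and variance $\beta$. Both identities follow. ∎

Consequently, $h\in\mathcal H$ belongs to $\tilde{\mathcal H}_a$ exactly when

$$\mathbb EW_h=0,\qquad \|\mathbb E[W_h\mid Z]\|\le\ell+\delta\varepsilon,\tag{4}$$

$$\|W_h\|^2+\beta\|\Delta_h+a\|^2\le s_\delta^2+\beta F(a).\tag{5}$$

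Expanding the definition gives $s_\delta^2=s^2+\delta\varepsilon(2s+\varepsilon)$. Hence

$$s_\delta\le s+\varepsilon,\qquad s_\delta\le s+\delta\varepsilon\Big(1+\frac\varepsilon{2s}\Big).\tag{6}$$

**Lemma 2** (return to the baseline constraints). *Let $f\in\mathcal H$ satisfy (4), $\|W_f\|\le s_\delta$ and $\operatorname{dist}(\Delta_f,\mathcal K)\le\rho$. Put $\kappa:=\delta\varepsilon(2+\varepsilon/(2s))+\rho$ and $g:=f-\delta\,\mathbb E\Delta_f$. Then $g\in\mathcal H_\sharp^\kappa$, and $|f(x)-g(x)|+\delta\varepsilon\le\kappa$ for all $x$.*

*Proof.* We have $g\in\mathcal H$, $\Delta_g=\Delta_f$ and $\|\Delta_f\|\le\varepsilon+\rho$. Moreover,

$$V_g=W_f-\delta(\Delta_f-\mathbb E\Delta_f).$$

The subtracted term is centered and has norm at most $\delta\varepsilon+\rho$. Thus $\mathbb EV_g=0$. By (6) and the contraction property of conditional expectation,

$$\|V_g\|\le s_\delta+\delta\varepsilon+\rho\le s+\kappa,\qquad \|\mathbb E[V_g\mid Z]\|\le\ell+2\delta\varepsilon+\rho\le\ell+\kappa .$$

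Finally, $\rho\le\kappa$ and $|f(x)-g(x)|+\delta\varepsilon\le2\delta\varepsilon+\rho\le\kappa$. ∎

**Part (A): validity.** Take $h\in\mathcal H_\sharp$ and let $h':=h+\delta\,\mathbb E\Delta_h\in\mathcal H$. Then $\Delta_{h'}=\Delta_h\in\mathcal K$ and

$$W_{h'}=V_h+\delta(\Delta_h-\mathbb E\Delta_h).$$

The last term is centered and has norm at most $\delta\varepsilon$. So $h'$ satisfies (4), and $\|W_{h'}\|\le s+\delta\varepsilon$. Also,

$$\|\Delta_h+a\|^2=\|\Delta_h\|^2+2\langle a,\Delta_h\rangle+\|a\|^2\le\varepsilon^2+F(a).$$

These two bounds give (5). Hence $h'\in\tilde{\mathcal H}_a$, and $|h'-h|\le\delta\varepsilon$ everywhere.

**Part (B): sharpness.** Part (A) gives $u_\sharp(0)\le h_t(x)+\delta\varepsilon$ for each $t$, which proves the first inequality.

For the second, let $k_t:=\Pi(a_t+\Delta_{h_t})$, so that $a_t+\Delta_{h_t}=a_{t+1}+k_t$. The projection inequality says that $\langle a_{t+1},k-k_t\rangle\le0$ for all $k\in\mathcal K$. The supremum in $F(a_{t+1})$ is therefore attained at $k_t$, and

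$$\|a_t+\Delta_{h_t}\|^2=F(a_{t+1})+\|k_t\|^2\ge F(a_{t+1}).$$

Substituting this into (5) gives

$$\|W_{h_t}\|^2+\beta F(a_{t+1})\le s_\delta^2+\beta F(a_t).$$

We have $F(a_1)=0$, and $F(a)\ge\|a\|^2$ because $0\in\mathcal K$. Summing over $t$ yields

$$\sum_{t\le n}\|W_{h_t}\|^2+\beta\|a_{n+1}\|^2\le n s_\delta^2 .$$

By convexity, the averages $\bar h:=\frac1n\sum_th_t$ and $\bar k:=\frac1n\sum_tk_t$ lie in $\mathcal H$ and $\mathcal K$. The update gives $a_{n+1}=n(\Delta_{\bar h}-\bar k)$. Since $h\mapsto W_h$ is affine, $\bar h$ satisfies (4), and Jensen's inequality gives

$$\|W_{\bar h}\|^2+\beta n\operatorname{dist}(\Delta_{\bar h},\mathcal K)^2\le s_\delta^2 .$$

Now $\beta\ge\delta/2$ and $s_\delta\le s+\varepsilon$, so Lem. 2 applies to $\bar h$ with $\rho=(s+\varepsilon)\sqrt{2/(\delta n)}$. It supplies $g\in\mathcal H_\sharp^{\kappa_n}$ with

$$u_n\le\bar h(x)+\delta\varepsilon\le g(x)+\kappa_n\le u_\sharp(\kappa_n)+\kappa_n .$$

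**Part (C): convergence.** The bound $|f(x)|\le C\|Jf\|$ makes evaluation at $x$ a bounded linear functional of $Jf$. All constraints also depend on $h$ only through $Jh$, and they are closed and convex.

The set $J\tilde{\mathcal H}_a$ is bounded, because (5) bounds both $W_h$ and $\Delta_h$ when $\beta>0$. The set $J\mathcal H_\sharp^\kappa$ is bounded, because its definition bounds $V_h$ and $\Delta_h$. Both sets are therefore weakly compact. They are non-empty by Asm. 1 and part (A), so evaluation attains its maximum on each.

Let $u:=\lim_{\kappa\downarrow0}u_\sharp(\kappa)$. For $\kappa>0$, the sets

$$\{Jh:\ h\in\mathcal H_\sharp^\kappa,\ h(x)\ge u\}$$

are nested, non-empty and weakly compact. They have a common point, which satisfies the constraints at $\kappa=0$. Thus $u=u_\sharp(0)$, and part (B) finishes the proof. ∎

### A.2 Proof of Thm. 2: shape constraint in one call

We (i) identify the IV constraint with the invariance constraint and (ii) reuse §A.1.

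**The IV moment.** Averaging over $S$ shows that $B\sim\mathrm{Bern}(\delta)$ given $(X,Y,T)$. So Lem. 1 with $a=0$ gives the mean and the risk of the residual $Y-h(X^\delta)=V_h+B\Delta_h$. Since $(I,S)$ is independent of $(X,Y,T)$,

$$\mathbb E[V_h+B\Delta_h\mid I=j,S]=\mathbb EW_h+\delta S\pi_j\Delta_h(\omega_j).$$

When $\mathbb EW_h=0$, the squared norm of this conditional mean is

$$\sum_j\frac q{\pi_j}\,\delta^2\pi_j^2\,\Delta_h(\omega_j)^2=q\delta^2\|\Delta_h\|^2 .$$

It follows that $\tilde{\mathcal H}_{\rm mask}=\{h\in\tilde{\mathcal H}_0:\|\Delta_h\|\le\varepsilon\}$.

**The inclusions.** For $h\in\mathcal H_\sharp$, the shifted function $h'$ from the proof of Thm. 1(A) lies in this set. This gives the first inclusion. Lemma 2 with $\rho=0$ gives the second. If $\varepsilon=0$, both shifts vanish and $\kappa=0$, so the two sets of functions coincide. ∎

### A.3 Proof of Thm. 3: robust bounds under bounded confounding

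For each family we construct a post-DA candidate whose causal function is close to $h_\star$.

**Selection models.** Let $\tilde M$ be a conditional law of $Y$ given $(\tilde X,U,Z)$, with mean $\tilde m$. Conditioning first on $(X,T,U,Z)$ gives

$$\tilde m(\tilde X,U,Z)=\mathbb E[m(X,U,Z)\mid\tilde X,U,Z].$$

By Asm. 2, this lies within $\varepsilon$ of $m(\tilde X,U,Z)$ almost surely. Redefine $\tilde M:=M$ on the exceptional null set, so that $|\tilde m-m|\le\varepsilon$ everywhere.

The law of $(U,Z,\tilde X)$ lies in $\mathcal C$ by stability. Together with $\tilde M$, it is a candidate that reproduces $p_{\tilde XYZ}$. Its causal function $h_\dagger(x)=\mathbb E\,\tilde m(x,U,Z)$ is within $\varepsilon$ of $h_\star(x)$ for every $x$.

**Stability of the listed models.** Suppose $\tilde X$ is obtained from $X$ through a kernel. Then $p_{U|z}$ is unchanged, and

$$p_{U|\tilde x,z}=\int p_{U|x,z}\;p(dx\mid\tilde x,z).$$

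The marginal sensitivity inequalities are linear and $D_f$ is jointly convex, so these constraints survive mixing over $x$ and $x'$. Rosenbaum's inequality survives applying the kernel to both coordinates of the product measures.

**Discrepancy models.** Define $Q^\dagger_{\tilde x}:=\int Q_x\,p(dx\mid\tilde x)$. Since $Y\perp\tilde X\mid X$, we also have $p_{Y|\tilde x}=\int p_{Y|x}\,p(dx\mid\tilde x)$. Jensen's inequality gives

$$D(Q^\dagger_{\tilde X},p_{Y|\tilde X})\le\mathbb E\big[D(Q_X,p_{Y|X})\mid\tilde X\big].$$

Conditional expectation contracts $L_r$, so $Q^\dagger$ meets the budget. The mean of $Q^\dagger_{\tilde X}$ is $\mathbb E[h_\star(X)\mid\tilde X]$, which is within $\varepsilon$ of $h_\star(\tilde X)$ almost surely. Set $Q^\dagger_x:=Q_x$ on the exceptional null set, and let $h_\dagger(x)$ be the mean of $Q^\dagger_x$. ∎

### A.4 Proof of Thm. 4(A): failure under graphical constraints

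We (i) encode logical clauses as instrument levels, (ii) construct two laws that fit them, (iii) perturb one marginal by DA, and (iv) show that the clauses double this perturbation $d$ times.

**Response types.** A *type* assigns an outcome bit to every treatment level. We denote a level and its bit by the same symbol. A law $\nu$ on types *fits* an instrument level $z$ if it can be coupled with $p_{XY|z}$ so that the bit at $X$ equals $Y$.

The identified set consists of the functions $x\mapsto\nu(x=1)$ for laws $\nu$ that fit every level. Indeed, given a candidate, draw the bits independently given $U$ with means $m(x,U)$. Conversely, given $\nu$, take $U$ to be the type and use the couplings as the treatment mechanism.

**Observed law.** Put $\theta:=\varepsilon/3$, so that $2^d\theta=\frac23$ and $\theta\le\frac16$. The treatment levels are $b_0,c_0,\dots,b_d,c_d,x_\star,b'$. The *successors* of an index $i<d$ are $b_{i+1}$ and $c_{i+1}$. The only successor of $d$ is $x_\star$.

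Let $Z$ be uniform on the following levels.

1. For each $w\in\{c_0,b_1,c_1,\dots,b_d,c_d\}$, a *marginal level* with $X=w$ and $Y$ fair.
2. For each $i\in\{0,\dots,d\}$, each $v\in\{0,1\}$ and each successor $w$ of $i$, a *clause level* with $(X,Y)$ uniform on $\{(b_i,v),(c_i,v),(w,1)\}$.
3. One *initial level* with $X=b'$ and $Y\sim\mathrm{Bern}((1-\varepsilon)/2)$.

There are $(2d+1)+(4d+2)+1=6d+4$ levels.

Consider the three statements $b_i=v$, $c_i=v$ and $w=1$. By the weighted form of Hall's theorem, $\nu$ fits their clause level exactly when, for $j=1,2,3$, the union of any $j$ of them has probability at least $j/3$. Equivalently:

- each statement holds with probability at least $\frac13$;
- any two fail together with probability at most $\frac13$;
- all three almost never fail together.

**Two laws.** For $\lambda\in\{0,\theta\}$, define $\nu_\lambda$ on the bits other than $b'$. Take nested events $A_0\subseteq\dots\subseteq A_d$ with $\Pr(A_i)=2^i\lambda$.

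- On $A_0$, set $(b_0,c_0)=(0,0)$.
- For $i\ge1$, set $(b_i,c_i)=(1,1)$ on $A_{i-1}$ and $(0,0)$ on $A_i\setminus A_{i-1}$.
- Off $A_i$, choose $(b_i,c_i)\in\{(0,1),(1,0)\}$ by a fresh independent coin. The coin is fair for $i\ge1$. For $i=0$, it chooses $(0,1)$ with probability $1/(2-2\lambda)\in[\frac12,\frac35]$.
- Under $\nu_0$, let $x_\star$ be an independent $\mathrm{Bern}(\frac13)$ bit. Under $\nu_\theta$, set $x_\star=1$.

Then $\nu_\lambda(b_0=0)=\frac12+\lambda$, and every other bit $b_i,c_i$ is fair. Both laws therefore fit the marginal levels, and each statement in a clause holds with probability at least $\frac13$.

The statements $b_i=v$ and $c_i=v$ fail together with probability at most $2^{d-1}\theta=\frac13$.

Next, pair either of them with $w=1$. If $i<d$, the event $w=0$ has probability $\frac12$, excludes $A_i$, and is independent of coin $i$. The joint failure probability is then at most $\frac12\cdot\frac35<\frac13$. If $i=d$, it is $\frac12\cdot\frac23=\frac13$ under $\nu_0$ and zero under $\nu_\theta$.

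Finally, $b_i=c_i$ occurs only on $A_i$, where $w=1$ almost surely. So both laws fit all clause levels.

**Truth and augmentation.** Let $U\sim\nu_0$, and use the couplings above as the treatment mechanism, with $X=b'$ at the initial level. For $w\ne b'$, let $m(w,U)$ be the bit $w$. Let $m(b',U):=(1-\varepsilon)b_0$. This model produces the stated observed law and has $h_\star(x_\star)=\frac13$.

Let $\tau$ send $b'$ to $b_0$ and fix all other levels. Let $T=\tau$ with probability $(1+2\theta)/(1+\varepsilon)\in(0,1)$, and let $T$ be the identity otherwise. Assumption 2 holds, and both $X$ and $\tilde X$ have full support.

DA changes only the initial level. There, $(\tilde X,Y)=(b_0,0)$ has probability

$$\frac{1+2\theta}{1+\varepsilon}\cdot\frac{1+\varepsilon}2=\frac12+\theta .$$

The remaining mass is on $(b_0,1)$ and on $\tilde X=b'$, given which $Y$ is still $\mathrm{Bern}((1-\varepsilon)/2)$.

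Extend $\nu_\theta$ by an independent bit $b'$ with this Bernoulli law. Assign the types with $b_0=0$ to treatment $b_0$. Split the types with $b_0=1$ between treatments $b_0$ and $b'$ by an independent coin, in the required proportion. This coupling fits the initial level, so the post-DA identified set is non-empty.

**Amplification.** Let $\nu$ fit every post-DA level, and put $e_i:=\nu(b_i=c_i)$. The initial level forces $\nu(b_0=0)\ge\frac12+\theta$. Since $\nu(c_0=0)=\frac12$, we get $e_0\ge\theta$.

The clause levels force every successor of $i$ to equal $1$ whenever $b_i=c_i$. For $i<d$, this gives $\nu(b_{i+1}=c_{i+1}=1)\ge e_i$. Two fair bits equal $(0,0)$ and $(1,1)$ with the same probability, so $e_{i+1}\ge2e_i$. Therefore

$$\nu(x_\star=1)\ge e_d\ge2^d\theta=\tfrac23 .\qquad∎$$

### A.5 Proof of Thm. 4(B): repair by erasure

We (i) reproduce the erased law by rejection sampling within the same graph and (ii) show that the erasure rate is necessary.

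**Candidate.** Enlarge the latent variable to $(U,\zeta)$, with $\zeta$ independent and uniform on $[0,1]$. Keep all mechanisms other than those of $X$ and $Y$. Define

$$\mu(x,u):=\frac{m(x,u)+\varepsilon}{1+2\varepsilon},\qquad \mu(\bot,u):=0,\qquad Y':=\mathbf 1[\zeta<\mu(X',U)].$$

To generate the treatment $X'$, privately draw $X$ and $T$ as in the true model and form $\tilde X$. Accept $\tilde X$ with probability

$$\frac{m(X,U)}{m(\tilde X,U)+\varepsilon}\quad\text{if }\zeta<\mu(\tilde X,U),\qquad\quad \frac{1-m(X,U)}{1-m(\tilde X,U)+\varepsilon}\quad\text{otherwise.}$$

Both ratios lie in $[0,1]$ by Asm. 2. Set $X':=\tilde X$ on acceptance and $X':=\bot$ otherwise. This mechanism respects the graph because $U$ is a parent of $X$.

Condition on $X$, $T$ and all variables of the original graph other than $Y$. Integrating out $\zeta$ and the acceptance coin gives

$$\Pr(X'=\tilde X,\,Y'=1)=\frac{m(X,U)}{1+2\varepsilon},\qquad \Pr(X'=\tilde X,\,Y'=0)=\frac{1-m(X,U)}{1+2\varepsilon}.$$

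The remaining mass is on $(\bot,0)$. These are exactly the conditional probabilities under erasure.

Hence $\mathcal H_{\rm er}$ contains a function equal to $(h_\star+\varepsilon)/(1+2\varepsilon)$ on the original treatment levels, which proves the membership claim. The inclusion follows from $|(1+2\varepsilon)v-\varepsilon-v|\le\varepsilon$ for $v\in[0,1]$.

**Necessity of the rate.** Take $U$ constant and three treatment levels $x_-,x_0,x_+$, with binary outcomes of means $\frac12-\varepsilon$, $\frac12$ and $\frac12+\varepsilon$. Let $X=x_+$ when $Z=1$ and $X=x_-$ when $Z=2$. Let $T$ send every level to $x_0$, so that Asm. 2 holds. At erasure rate $\eta$,

$$\Pr(X'=x_0,Y'=1\mid Z=1)+\Pr(X'=x_0,Y'=0\mid Z=2)=(1-\eta)(1+2\varepsilon).$$

For any $h$ in the identified set, the first term is at most $h(x_0)$ and the second is at most $1-h(x_0)$. This is the instrumental inequality of Pearl (1995). The identified set is therefore empty unless $\eta\ge2\varepsilon/(1+2\varepsilon)$. ∎
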